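# When Does mSAM Select Flatter Minima? Sharp Thresholds without an Alignment Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Micro-batch Sharpness-Aware Minimization (mSAM) splits a mini-batch into $m$ parts and averages their SAM updates. Behdin et al. argue that every minimum stable for mSAM is stable for SAM, and that every minimum stable for SAM is stable for SGD. Their proof relaxes the stability criterion and assumes that noise is aligned with curvature. We make the comparison under exact criteria, for arbitrary positive semi-definite per-example Hessians. Let $\eta$ be the learning rate and $\rho$ the perturbation size. For one-step stability, mSAM is always strictly more selective than SGD. It is at least as selective as SAM when $\rho/\eta\le(1-o(1))m^2/8$. For long-run mean-square stability, it is at least as selective as SAM when $\rho/\eta\ge(1+o(1))/\sqrt{27m}$. Both constants are optimal as $m\to\infty$. If the noise of SGD alone is aligned, the whole ordering holds in mean square for every $\eta$, $\rho$ and $m\ge64$.

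## 1 Introduction

An over-parameterized network has many minima, and an optimizer can settle only at those that are stable for its dynamics. SAM [1] is designed to favor flat minima. In experiments it works better when its perturbation is computed separately on micro-batches [1, 2, 3].

Behdin et al. [3] explain this through linear stability. Their Theorem 3.1 orders the stable minima of SGD, SAM and mSAM by inclusion, and their Theorem 3.2 orders the sharpness at the edge of stability. They replace the second-moment criterion by a necessary condition. They then assume that the variance of the linearized update is proportional to its mean, with one constant for all three methods. After these steps only the means need to be compared. We show that SGD and SAM cannot both satisfy that assumption (Remark 3.1), and we compare the actual second moments.

**Related Work:** The one-step criterion is due to Wu, Ma and E [4]. Ma and Ying [5] and Mulayoff and Michaeli [6] characterize long-run mean-square stability of SGD, and [6] proves monotonicity in the batch size. Agarwala and Dauphin [7] find the edge of stability of full-batch unnormalized SAM.

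For mini-batch SAM, Shin et al. [8] give stability conditions in terms of Hessian moments. Zhou et al. [9] and Deng and Pang [10] bound the sharpness of stable minima under alignment assumptions. Chang and Khanna [11] give coherence-based divergence conditions when the ascent step uses the full batch. Luo et al. [12] study micro-batching through stochastic differential equations, for small $\eta$ and $\rho$. To our knowledge, no earlier work proves an inclusion between the exact stable sets of SAM and mSAM.

**Our Contributions:**

- We prove a tight lower bound on the gap between SGD and mSAM, linear in $m$ (Theorem 3.1). It gives a quantitative flatness ordering (Theorem 3.5).
- We order SAM and mSAM for arbitrary Hessians under both exact criteria (Theorems 3.2 and 3.3). The conditions involve only $m$ and $\rho/\eta$.
- We prove the whole mean-square ordering under a one-sided bound on the SGD noise (Theorem 3.4).
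- We show that the unconditional ordering is false and that our thresholds are asymptotically exact (Theorem 4.1).

## 2 Algorithm

Each step draws $B$ examples independently and uniformly from the training set. For a divisor $m$ of $B$, they are split into equal micro-batches $\mathcal S_1,\dots,\mathcal S_m$. As in [3], we analyze the unnormalized update, with $\eta,\rho>0$:
$$w_{t+1}=w_t-\frac\eta m\sum_{j=1}^m\nabla\mathcal L_{\mathcal S_j}\big(w_t+\rho\nabla\mathcal L_{\mathcal S_j}(w_t)\big).$$

Let $w^*=0$ minimize every per-example loss. The per-example Hessians $H_i$ are then positive semi-definite (PSD). Write $H\ne0$ for their mean and $\lambda=\lambda_1(H)$ for the sharpness. Every $H_i$ vanishes on $\ker H$, so we may assume $H\succ0$.

Let $A_j$ be the Hessian of micro-batch $j$, and let $f(x)=x+\rho x^2$. The linearized dynamics are $w_{t+1}=(I-\eta J)w_t$, where $J$ is drawn afresh at each step and equals
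$$J_0=\frac1m\sum_jA_j\ \ (\text{SGD}),\qquad J_1=f(J_0)\ \ (\text{SAM}),\qquad J_m=\frac1m\sum_jf(A_j)\ \ (\text{mSAM}).$$
We write $J_k$ for mSAM with $k$ micro-batches and the same $B$. The SGD noise matrix is $\Sigma=\mathbb E(J_0-H)^2$.

## 3 Justification of the Ordering

Proofs for this section are in Appendix A.

### 3.1 Exact Linear Stability

We call $J$ *one-step stable* if $\mathbb E\|(I-\eta J)w\|^2\le\|w\|^2$ for all $w$. This is the criterion of [3] before relaxation. We call $J$ *mean-square stable* if $\sup_t\mathbb E\|w_t\|^2<\infty$ for all $w_0$. The first property implies the second. The following characterizations are essentially those of [4, 5, 6].

**Lemma 3.1.** Let $\Lambda_k$ be the least $t$ with $\mathbb EJ_k^2\preceq t\,\mathbb EJ_k$. Then $J_k$ is one-step stable iff $\eta\Lambda_k\le2$. It is mean-square stable iff
$$\eta\,\mathbb E\operatorname{tr}(J_kXJ_kX)\le2\,\mathbb E\operatorname{tr}(J_kX^2)\quad\text{for all }X\succeq0 .$$
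Either property implies $\eta\,\mathbb EJ_k\preceq2I$.

### 3.2 Application to the Three Methods

We begin with one-step stability.

**Theorem 3.1.** For every $m\ge1$,
$$\Lambda_m\ \ge\ \Lambda_0\big(1+\rho\lambda+m\rho(\Lambda_0-\lambda)\big)\ >\ \Lambda_0 .$$

The first inequality is an equality for scalar Hessians $H_i\in\{0,L\}$ and $B=m$.

**Remark 3.1.** Assumption 3.1 of [3] states that $\mathbb E(J-\mathbb EJ)^2=\nu\,\mathbb EJ$, where $\nu>0$ depends only on the batch and sample sizes. Suppose SGD and SAM both satisfy it. Then $\Lambda_0=\lambda+\nu$ and $\Lambda_1=\lambda\ell+\nu$, where $\ell=1+\rho\lambda+\rho\nu>1$. But Theorem 3.1 gives $\Lambda_1\ge(\lambda+\nu)\ell$, a contradiction. For $m=1$ the proof of Theorem 3.1 covers any unbiased sampling scheme, so this is not an effect of sampling with replacement.

To compare SAM with mSAM, define
$$G=\tfrac12\Big(1+\sqrt{1+8\rho/\eta}\Big).$$

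**Theorem 3.2.** Let $k$ divide $m$.

(a) If $m\ge\min\{2G^2,\ 2G+12G^{3/4}\}$ and $J_m$ is one-step stable, then so is $J_k$.

(b) For all $m$ and $\rho$, we have $\Lambda_1\le(1+2/\sqrt m+13/m)\,\Lambda_m$.

(c) If the $H_i$ commute, the two notions of stability coincide, and $\Lambda_k\le\Lambda_m$ for every $m\ge3$.

In mean square, the difficult regime is small $\rho/\eta$ rather than large $\rho/\eta$.

**Theorem 3.3.** For every $\varepsilon>0$ there is an $m_0$, depending only on $\varepsilon$, with the following property. Suppose $m\ge m_0$ and
$$27\,m\,(\rho/\eta)^2\ge1+\varepsilon .$$
If $J_m$ is mean-square stable, then so is $J_k$ for every divisor $k$ of $m$.

A bound on the noise removes the restriction on $\rho/\eta$ and brings SGD into the ordering.

**Theorem 3.4.** Suppose $\Sigma\preceq\nu H$ and $J_m$ is mean-square stable. Put $S=\min\{4,\ 1+8\rho/\eta\}$.

(a) If $\eta\nu\le2$, then SGD is mean-square stable.

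(b) If $\eta\nu\le2/S$ and $m\ge16S$, then $J_k$ is mean-square stable for every divisor $k$ of $m$.

(c) Suppose that $\Sigma=\nu H$, or that $H_i^2=LH_i$ for all $i$ and $\nu=L/B$. Then the conditions on $\eta\nu$ in (a) and (b) can be omitted. In particular, for all $\eta$, $\rho$ and $m\ge64$,
$$\text{mSAM stable}\ \Longrightarrow\ \text{SAM stable}\ \Longrightarrow\ \text{SGD stable}.$$

One can always take $\nu=\max_i\|H_i\|/B$. The first case of (c) is the assumption of [3], imposed on SGD only. The second includes the squared loss with model gradients of equal norm.

### 3.3 Implications for Sharpness

An inclusion of stable sets orders the supremum of any sharpness measure over the stable minima of any landscape. To describe an edge of stability, we multiply all $H_i$ by a common factor $s>0$. Let $\lambda^{(k)}$ be the supremum of $s\lambda$ over the scales at which $J_k$ is stable. The noise level $\gamma=\Lambda_0/\lambda-1\ge0$ does not depend on $s$.

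**Theorem 3.5.** For one-step stability and every $m\ge1$,
$$\lambda^{(m)}\Big(1+\rho(1+m\gamma)\lambda^{(m)}\Big)\ \le\ \lambda^{(0)}=\frac2{\eta(1+\gamma)} .$$
Under the condition on $m$ in Theorem 3.2(a), $\lambda^{(0)}>\lambda^{(1)}\ge\lambda^{(m)}$.

For mean-square stability, $\lambda^{(1)}\ge\lambda^{(m)}$ under the conditions on $m$ in Theorem 3.3. In the setting of Theorem 3.4(c) with $m\ge16S$, we have $\lambda^{(0)}\ge\lambda^{(1)}\ge\lambda^{(m)}$.

In particular, the one-step edge satisfies $\lambda^{(m)}\le\sqrt{\lambda^{(0)}/(\rho(1+m\gamma))}$.

## 4 A Deeper Investigation of the Thresholds

The following examples are constructed in Appendix B. They all have $B=m$ and dimension at most two.

**Theorem 4.1.** Fix $\eta,\rho>0$ and $m\ge2$.

(a) If $m\le2G$, some minimum is one-step stable for mSAM but not for SAM. Moreover, the supremum of $\Lambda_1/\Lambda_m$ over all Hessians and all $\rho$ is at least $(1+m^{-1/2}-m^{-1})^2$.

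(b) If $m=2$, some one-dimensional minimum is stable for mSAM but not for SAM.

(c) If $27m(\rho/\eta)^2+12\rho/\eta+1/m<1$, some minimum is mean-square stable for mSAM but not for SAM.

(d) Some minimum is mean-square stable for both SAM and mSAM but not for SGD.

**How many micro-batches are needed?** For one-step stability, the threshold lies between $2G$ and $\min\{2G^2,2G+12G^{3/4}\}$. The ratio of these bounds tends to $1$ both as $\rho/\eta\to0$ and as $\rho/\eta\to\infty$. The worst-case value of $\Lambda_1/\Lambda_m$ is $1+2/\sqrt m+O(1/m)$. For mean-square stability, the threshold is $(1+o(1))\,\eta^2/(27\rho^2)$ as $\rho/\eta\to0$.

**Why can the ordering fail?** In (c) and (d), a rare example has large curvature along a direction almost orthogonal to an unstable mode. It damps that mode while adding almost no noise to it. The perturbation step amplifies this damping, and micro-batching amplifies it further.

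## 5 Discussion

The ordering of SAM and mSAM proposed in [3] holds for exact stability and arbitrary Hessians, on a range of $\rho/\eta$ that widens with $m$. Our results concern linearized, unnormalized dynamics at interpolating minima, with examples sampled with replacement. We have not computed $m_0(\varepsilon)$ or optimized the constant $64$. The exact thresholds at finite $m$ remain open, as does the comparison of SAM and mSAM without replacement.

## References

[1] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[2] M. Andriushchenko, N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.

[3] K. Behdin et al. mSAM: Micro-batch-averaged sharpness-aware minimization. arXiv:2302.09693.

[4] L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. NeurIPS, 2018.

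[5] C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. NeurIPS, 2021.

[6] R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. COLT, 2024.

[7] A. Agarwala, Y. Dauphin. SAM operates far from home: Eigenvalue regularization as a dynamical phenomenon. ICML, 2023.

[8] S. Shin, D. Lee, M. Andriushchenko, N. Lee. Critical influence of overparameterization on sharpness-aware minimization. arXiv:2311.17539.

[9] Z. Zhou, M. Wang, Y. Mao, B. Li, J. Yan. Sharpness-aware minimization efficiently selects flatter minima late in training. ICLR, 2025.

[10] J. Deng, J. Pang. On the implicit flatness bias of sharpness-aware minimization. arXiv:2608.03197.

[11] W.-K. Chang, R. Khanna. A unified stability analysis of SAM vs SGD. NeurIPS, 2025.

[12] H. Luo, M. Harandi, D. Phung, T. Le. Unveiling m-sharpness through the structure of stochastic gradient noise. NeurIPS, 2025.

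[13] A. Berman, R. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*, Chapter 1. SIAM, 1994.

[14] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 1948.

## A Proofs of the results in Section 3

We use the Perron–Frobenius theorem for cones [13]: if a linear map on symmetric matrices preserves the PSD cone, then its spectral radius is an eigenvalue with a PSD eigenvector.

**Proof of Lemma 3.1.** The first claim follows by expanding the square. Second moments evolve by $\mathcal TX=\mathbb E(I-\eta J)X(I-\eta J)$. This map is self-adjoint and preserves the PSD cone. Its powers are therefore bounded iff $\operatorname{tr}(X\,\mathcal TX)\le\operatorname{tr}X^2$ for all $X\succeq0$, which is the second claim. For the last claim, take $X=vv^\top$ and apply Jensen's inequality. ∎

### A.1 Notation and two lemmas

Multiplying the Hessians by $\eta/2$ and replacing $\rho$ by $2\rho/\eta$, we assume **$\eta=2$** from now on. Then $\rho=G(G-1)$.

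Let $A$ be one of the $m$ micro-batch Hessians, let $D=A-H$, and let $D'$ be an independent copy of $D$. Thus $\mathbb ED^2=m\Sigma$. Put
$$\kappa=m\rho,\qquad F=f(H),\qquad U=\kappa\Sigma,$$
$$P=D+\rho(HD+DH),\quad Q=\rho D^2-U,\quad R=P+Q,\quad W=\tfrac{\rho}{\sqrt2}(DD'+D'D).$$
Then $f(A)=F+U+R$ and $\mathbb ER=0$. For an eigenvalue $h$ of $H$ we abbreviate $g=1+\rho h$ and $f=f(h)=hg$.

We treat both criteria through a positive semi-definite bilinear form:

- For one-step stability, fix a test vector $v$ and set $[Y,Z]=(Yv)^\top Zv$.
- For mean-square stability, fix a test matrix $X\succeq0$ and set $[Y,Z]=\operatorname{tr}(Y^\top XZX)$.

In each case $J$ is stable iff $\mathbb E[J,J-I]\le0$ for every test. Write $\langle Y,Z\rangle=\mathbb E[Y,Z]/m$, with seminorm $\|\cdot\|$. Frobenius and Euclidean norms are written $\|\cdot\|_F$. Define
$$\alpha^2=[U,I],\quad\beta^2=[F,I-F],\quad\varphi=[F,U],\quad u^2=[U,U],\quad\delta=\|D\|,$$
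$$\omega^2=[F+U,I-F-U],\qquad N^2=\omega^2+u^2=\alpha^2+\beta^2-2\varphi .$$

If $J_m$ is stable, then $U\preceq I-F$, and hence $1\le g\le G$. When we compare a stable $J_m$ with $J_k$, $k\ge1$, we may also assume $F\prec I$. Indeed, $Fv=v$ forces $\Sigma v=0$, so $v$ is a common eigenvector of the $H_i$. Every $J_k$ fixes $v$, and that direction splits off. After this reduction, $\beta>0$ for every nonzero test.

**Lemma A.1.** Let $J_m$ be stable, let $k<m$ divide $m$, and put $\theta=k/m\in[1/m,1/2]$. For each test, $\|R\|\le\omega\le N$ and $N\ge\alpha-\beta$. Define
$$T=N^2+\|Q\|^2-\|R\|^2-\|W\|^2 .$$
Then $T\ge(N-\|P\|)^2-\|W\|^2$, and $T\ge0$ for matrix tests. Finally, $J_k$ is stable if every test satisfies
$$\|P\|^2-\beta^2\le\theta T.\tag{1}$$

*Proof.* Merge the micro-batches into $k$ equal groups, and write $i\sim j$ for indices in the same group. Expanding the squares gives the Hoeffding decomposition [14]
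$$J_k=F+\theta U+\frac1m\sum_j(P_j+\theta Q_j)+\frac{\theta\rho}m\sum_{i<j,\ i\sim j}(D_iD_j+D_jD_i).$$
The random summands are centered and mutually orthogonal, and there are $m(1/\theta-1)/2$ pairs. Therefore $\mathbb E[J_k,J_k-I]$ equals
$$\Delta(\theta)=\Big\{\|P+\theta Q\|^2+\theta(1-\theta)\|W\|^2\Big\}-\Big\{(1-\theta)\beta^2+\theta\omega^2+\theta(1-\theta)u^2\Big\}.\tag{2}$$
The first brace is the variance, and the second is $[\mathbb EJ_k,I-\mathbb EJ_k]$.

Stability of $J_m$ says that $\Delta(1)=\|R\|^2-\omega^2\le0$. Rearranging (2),
$$\Delta(\theta)=(1-\theta)\big(\|P\|^2-\beta^2-\theta T\big)+\theta^2\Delta(1),$$
so (1) is sufficient. The first bound on $T$ follows from
$$\|Q\|^2-\|R\|^2=\|P\|^2-2\langle P,R\rangle\ge\|P\|^2-2N\|P\|.$$

For a vector test, $\varphi^2\le\alpha^2\,v^\top FUFv\le\alpha^2\beta^2$. For a matrix test, $0\le\varphi\le\min\{\alpha^2,\beta^2\}$. In both cases $N\ge\alpha-\beta$.

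For a matrix test, $[Y,Z]\ge0$ whenever $Y,Z\succeq0$. Hence
$$0\le\rho^2\,\mathbb E[(D+D')^2,(D-D')^2]=4u^2+2m\|Q\|^2-2m\|W\|^2.$$
Since $m\ge2$, this gives $T\ge u^2+\|Q\|^2-\|W\|^2\ge0$. ∎

The next lemma uses the positivity of $A$. Let $\mathcal NX=\mathbb E(DXD)/m$.

**Lemma A.2.** (a) Suppose $\Sigma v=H\sigma(H)v$ for a function $\sigma\ge0$, and put $\ell(h)=g+\kappa\sigma(h)$. For the test $v$,
$$\langle D,R\rangle\ge v^\top H\sigma(H)\ell(H)v .$$

(b) For a matrix test, $\langle D,Q\rangle\ge\kappa\|H^{-1/2}\mathcal NX\|_F^2-[H,U]/m$.

*Proof.* For any random vector or matrix $Z$, expanding $\mathbb E\|A^{1/2}(Z-H^{-1}\mathbb E(AZ))\|_F^2\ge0$ gives
$$\mathbb E\|A^{1/2}Z\|_F^2\ge\|H^{-1/2}\mathbb E(AZ)\|_F^2 .$$
For (a), write $R=D+\rho AD+\rho DH-U$ and take $Z=Dv$, so that $\mathbb E(AZ)=m\Sigma v$. This yields $\langle D,R\rangle\ge v^\top(\Sigma+\kappa\Sigma H^{-1}\Sigma+\rho\Sigma H)v$, as claimed.

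For (b), note that $m\langle D,Q\rangle=\rho\,\mathbb E\|A^{1/2}XD\|_F^2-[H,U]$, and take $Z=XD$. ∎

### A.2 One-step stability

**Proof of Theorem 3.1.** Put $\tau=\Lambda_0$. Since $H^2+\Sigma\preceq\tau H$, we have $\tau\ge\lambda$. Choose $v\neq0$ with $(H^2+\Sigma)v=\tau Hv$. Lemma A.2(a) applies with $\sigma(h)=\tau-h$, and $(\mathbb EJ_m)v=H\ell(H)v$. Thus
$$\mathbb E[J_0,J_m]=[H,F+U]+\langle D,R\rangle\ge\tau\,v^\top H\ell(H)v .$$
Also $\mathbb E[J_0,J_0]=\tau v^\top Hv$. By Cauchy–Schwarz,
$$\Lambda_m\ge\frac{\mathbb E[J_m,J_m]}{v^\top H\ell(H)v}\ge\tau\,\frac{v^\top H\ell(H)v}{v^\top Hv}\ge\tau\ell(\lambda).$$
The last step holds because $\ell(h)=1+\rho h+m\rho(\tau-h)$ is nonincreasing. ∎

**Lemma A.3.** Let $J_m$ be one-step stable and $F\prec I$. Define $\psi>0$ by $\psi^2+\kappa\psi^4=1$.

(a) $\Sigma\preceq\psi^2F(I-F)$.

(b) If $m\ge2G^2$, then $\Sigma\preceq G^{-2}F(I-F)(I+\rho H)^{-2}$.

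*Proof.* For a constant $c\ge0$, put
$$e(h,\sigma)=h\ell^2-\ell+c\sigma(2\ell-c),\qquad\ell=g+\kappa\sigma .$$
We claim that if $\sigma(h)>0$ and $e(h,\sigma(h))\ge0$ on the spectrum of $H$, then $\Sigma\preceq H\sigma(H)$.

Otherwise $\Sigma v=tH\sigma(H)v$ for some $t>1$ and $v\ne0$. The function $e(h,\cdot)$ is convex and $e(h,0)=g(f-1)<0$, so $e(h,t\sigma(h))>0$. Lemma A.2(a) now gives
$$\|R\|^2-\omega^2\ge2c\langle D,R\rangle-c^2\delta^2-\omega^2\ge v^\top H\,e(H,t\sigma(H))\,v>0,$$
which contradicts stability.

For (a), take $\sigma=\psi^2g(1-f)$, $y=\kappa\psi^2$ and $c=\psi^{-2}=1+y$. Then
$$\frac e{g(1-f)}=(1+y(1-f))(yf+2g-1)-1-y\ge y^2f(1-f)\ge0 .$$

For (b), take $\sigma=G^{-2}(1-f)/g$, $c=G^2$ and $y=\kappa/G^2\ge2\rho$. Since $\rho f=g(g-1)$, we have $yf/g+2-g\ge g$. Hence
$$\frac{ge}{1-f}=\Big(g+\frac{y(1-f)}g\Big)\Big(\frac{yf}g+2-g\Big)-G^2\ge y+1-(g-1)^2-G^2\ge y-2\rho\ge0 .\qquad∎$$

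**Proof of Theorem 3.2.** We may assume $k<m$. Fix a test vector, and put $\mu=m^{-1/2}$ and $p^2=\|P\|^2+\theta\|W\|^2$. Note that $\mu\alpha=\sqrt\rho\,\delta$, and that $\delta\le\psi\beta$ by Lemma A.3(a). By Lemma A.1, part (a) follows once
$$p^2-\beta^2\le\mu^2(\alpha-\beta-p)_+^2 .\tag{3}$$

The triangle inequality gives $\|W\|^2\le2\rho^2\|D'D\|^2$. Since $\theta\le1/2$ and $U\preceq I-F$,
$$\theta\|W\|^2\le\tfrac1m\,\mathbb E\,(Dv)^\top\rho(I-F)Dv .\tag{4}$$
The matrix $\rho(I-F)$ has eigenvalues $\rho-x-x^2$, where $x=\rho h\in[0,G-1]$.

Write $P=(I+\rho H)D+\rho DH$. We have $(1+x)^2+\rho-x-x^2\le G^2$, and
$$\|\rho DH\|^2=\tfrac\rho m\,v^\top HUHv\le\mu^2\beta^2 .$$
So (4) and Minkowski's inequality give
$$p\le G\delta+\mu\beta .\tag{5}$$

*Part (a) when $m\ge2G^2$.* Write instead $P=D(I+\rho H)+\rho HD$, so that
$$\|P\|^2\le G\|D(I+\rho H)\|^2+\tfrac G{G-1}\|\rho HD\|^2 .$$
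On $[0,G-1]$ we have $\frac G{G-1}x^2+\rho-x-x^2\le\rho$. By (4) and Lemma A.3(b),
$$p^2\le G\|D(I+\rho H)\|^2+\rho\delta^2\le(G+\rho)G^{-2}\beta^2=\beta^2 .$$

*Part (a) when $m\ge m_*:=2G+12G^{3/4}$.* If $G\le5$, then $m_*\ge2G^2$ and the previous case applies. So let $G\ge5$, and scale to $\beta=1$. Insert (5) into (3) and use $(\alpha-t)_+^2\ge\alpha^2-2\alpha t$ for $t\ge0$. It suffices to show
$$G\delta^2+2G\mu\delta+\mu^2+2\mu\sqrt\rho\,\delta(1+\mu+G\delta)\le1 .$$
We have $\delta^2\le\kappa^{-1/2}=\mu/\sqrt\rho$ and $\sqrt\rho\le G$. With $c=G/\sqrt\rho\le\sqrt{5/4}$, the left side is at most
$$\frac1m\Big(2G+c\sqrt m+1+(4+2\mu)\sqrt{cG}\,m^{1/4}\Big).$$
This decreases in $m$, so take $m=m_*\in[50,\,10.1G]$. The last three terms in the parentheses then sum to at most $(2.4+0.3+8.1)G^{3/4}<12G^{3/4}$. This proves (3).

*Part (b).* Choose the original learning rate so that $\Lambda_m=1$ after normalization, and take $\theta=\mu^2$. By (a) we may assume $m<2G^2$. Then $2/m+\kappa(2/m)^2=(2+4\rho)/m\ge2G^2/m>1$, so $\psi\le\sqrt2\mu$.

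Using (5), $G\le\sqrt\rho+1$ and $\alpha\le N+\beta$, we get $p\le\mu N+(2+\sqrt2)\mu\beta$. Put $M^2=\theta\omega^2+\theta(1-\theta)u^2$. Since $P+\theta Q=(1-\theta)P+\theta R$, the square root of the first brace in (2) is at most
$$\sqrt{1-\theta}\,p+\theta\omega\le(1+\mu)M+(2+\sqrt2)\mu\sqrt{1-\theta}\,\beta .$$
By Cauchy–Schwarz, the first brace is at most $K=1+2\mu+13\mu^2$ times the second. As $K\ge1$, it follows that $\mathbb E[J_1,J_1]\le K[\mathbb EJ_1,I]$.

*Part (c).* Simultaneous diagonalization reduces the claim to dimension one, where the two criteria agree. Suppose $J_m$ is stable, and put $\sigma=\Sigma/h$. Theorem 3.1 gives $(h+\sigma)(g+\kappa\sigma)\le1$, so $1-f\ge\sigma(g+m(g-1))$. For $m\ge3$,
$$\beta^2=hg(1-f)\ge g(4g-3)\Sigma\ge(2g-1)^2\Sigma=\|P\|^2 .$$
Since $T\ge0$, (1) holds. The original learning rate was arbitrary, so $\Lambda_k\le\Lambda_m$. ∎

### A.3 Mean-square stability

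We work in an eigenbasis of $H$ and write $f_i=f(h_i)$. When needed we display the dependence on the test matrix. Thus
$$\alpha(X)=\|U^{1/2}X\|_F,\qquad\beta(X)^2=\sum_{ij}(1-f_i)f_jX_{ij}^2,\qquad\delta(X)^2=\operatorname{tr}(X\,\mathcal NX).$$

Suppose $J_m$ is stable. For any matrix $Y$, $\alpha(Y)^2\le\sum_{ij}(1-f_i)Y_{ij}^2$. For symmetric $Y$ and $X$, Cauchy–Schwarz gives
$$|\operatorname{tr}(Y\mathcal NX)|\le\alpha(Y)\alpha(X)/\kappa .$$
In particular $\|\mathcal NX\|_F\le\alpha/\kappa$. We also have $\alpha(\rho HXH)\le\beta$, because $\rho h_i^2\le f_i$. Finally,
$$\|\rho HD\|^2=\|\rho DH\|^2=\rho^2\operatorname{tr}(HXH\,\mathcal NX),\qquad\|W\|^2\le2\rho^2\|DD'\|^2=2\rho^2m\|\mathcal NX\|_F^2.\tag{6}$$
Together these give
$$\delta\le\frac\alpha{\sqrt\kappa},\qquad\|P\|\le\delta+2\sqrt{\frac{\alpha\beta}m},\qquad\|W\|^2\le\frac{2\alpha^2}m .\tag{7}$$

**Proof of Theorem 3.3.** Put $\chi=\rho\sqrt m$. After normalization, the hypothesis reads $\chi^2\ge4(1+\varepsilon)/27$. Hence $\chi\ge1/3$ and $\kappa\ge\sqrt m/3$. Below, each $o(1)$ is bounded by a function of $m$ alone that tends to zero.

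For every PSD test, (7) gives
$$\|Q\|\le N+\|P\|\le(1+\kappa^{-1/2}+m^{-1})\alpha+2\beta .$$
Since $[H,U]\le\beta^2$, Lemma A.2(b) yields
$$\kappa\|H^{-1/2}\mathcal NX\|_F^2\le\delta(X)\big((1+o(1))\alpha(X)+2\beta(X)\big)+\beta(X)^2/m .\tag{8}$$

Now fix a test $X$ with $\beta=1$, and put $a=\alpha/\sqrt m$. We separate its flat and sharp parts using the PSD matrices
$$Z=(I-F)X(I-F),\qquad Y=FXF .$$
Comparing entries shows that $\beta(Z)$, $\beta(Y)$, $\alpha(Y)$ and $\|H^{1/2}Z\|_F$ are all at most $1$. Writing $Z=X(I-F)-FX(I-F)$ gives $\alpha(Z)\le\alpha+1$.

Insert $I=(I-F)+F$ on both sides of $D$. The triangle inequality gives
$$\delta(X)\le\delta(Z)+2\sqrt{\operatorname{tr}(Z\,\mathcal NY)}+\delta(Y).$$
By (7), $\delta(Y)\le\kappa^{-1/2}=o(1)$. By (8) applied to $Y$,
$$\operatorname{tr}(Z\,\mathcal NY)\le\|H^{-1/2}\mathcal NY\|_F=o(1).$$

Similarly $\delta(Z)^2\le\|H^{-1/2}\mathcal NZ\|_F$. By (8) applied to $Z$, either $\delta(Z)\le1/m$ or
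$$\kappa\,\delta(Z)^3\le(1+o(1))(\alpha+1)+3 .$$
Since $\alpha/\kappa=a/\chi$, we conclude from (7) that
$$\|P\|\le(a/\chi)^{1/3}+o(1)(1+a).$$

The arithmetic–geometric mean inequality gives $1+a^2=\frac12+\frac12+a^2\ge3(a^2/4)^{1/3}$. Therefore
$$\|P\|^2\le\big((1+\varepsilon)^{-1/3}+o(1)\big)(1+a^2).$$
On the other hand, $T\ge0$, so Lemma A.1 and (7) give
$$1+\theta T\ge1+\frac Tm\ge1+\Big(a-\frac{1+\|P\|}{\sqrt m}\Big)_+^2-\frac{2a^2}m\ge(1-o(1))(1+a^2).$$
Thus (1) holds for every test once $m\ge m_0(\varepsilon)$. ∎

For Theorem 3.4 we need an elementary inequality. Put $\mathcal B_KX=\frac12(KX+XK)-KXK$.

**Lemma A.4.** If $0\prec K\preceq I$, $0\preceq C\preceq K$ and $X$ is symmetric, then
$$\tfrac54\operatorname{tr}\big(CX(I-\tfrac32K)X\big)\le2\|K^{-1/2}\mathcal B_KX\|_F^2 .$$

*Proof.* Replace $I-\frac32K$ by its positive part, and then $C$ by $K$. Neither step decreases the left side. Diagonalize $K$ and symmetrize the coefficient of $X_{ij}^2$ in $i$ and $j$. With $x=1/K_{ii}$ and $y=1/K_{jj}$, it suffices to prove, for $1\le x\le y$,
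$$\tfrac52xy\big((x-\tfrac32)_++(y-\tfrac32)_+\big)\le(x+y)(x+y-2)^2 .$$

This is trivial if $y\le\frac32$. If $x\ge\frac32$, put $s=x+y$ and use $xy\le s^2/4$. The claim then follows from $3s^2-17s+32>0$.

If $x<\frac32<y$, put $t=(x-\frac12)+(y-\frac32)$. When $y\le4x$, use $x(y-\frac32)\le2(x-\frac12)(y-\frac32)\le t^2/2$ and $\frac54y\le x+y$. When $y>4x$, we have $t>3x$, so $x(y-\frac32)\le t^2/3$, which suffices. ∎

**Proof of Theorem 3.4.**

*Part (a).* Suppose SGD is unstable. Lower the learning rate to the threshold of SGD and normalize again. Then $\Sigma\preceq H\preceq I$. Because the rate was strictly lowered, $\mathbb E[J_m,J_m-I]<0$ for every nonzero test.

At its threshold, the second-moment map of SGD fixes a nonzero $X\succeq0$. This means $\mathcal NX=\mathcal B_HX$. We show that $\mathbb E[J_m,J_m-I]\ge0$ for this test, which is a contradiction.

For a pair $(i,j)$, put $s=(h_i+h_j)/2$, $q=h_ih_j$ and $b=s-q\ge0$. Let $\sum'$ denote summation over pairs with weights $X_{ij}^2$. Put
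$$\Xi=\|H^{-1/2}\mathcal B_HX\|_F^2=\textstyle\sum'b^2s/q .$$
Write $J_m=J_0+\rho C$ with $C=\frac1m\sum_jA_j^2$. Since $\mathbb E[J_0,J_0-I]=0$ and $[C,C]\ge0$, it suffices to show that $\Gamma=2\mathbb E[J_0,C]-[\mathbb EC,I]$ is nonnegative.

By Lemma A.2(b),
$$\mathbb E[J_0,C]=[H,H^2+m\Sigma]+\langle D,HD+DH\rangle+\langle D,Q\rangle/\rho\ \ge\ \textstyle\sum'(qs+2sb)+(m-1)[H,\Sigma]+m\Xi .$$
Also $[\mathbb EC,I]=\sum'(2s^2-q)+m[\Sigma,I]$. Therefore
$$\Gamma\ge\textstyle\sum'(q+2sb)+2m\Xi-(m-1)[\Sigma,I-2H]-[\Sigma,I].$$
Since $I-2H\preceq\frac54(I-\frac32H)$, Lemma A.4 gives $[\Sigma,I-2H]\le2\Xi$. Moreover $[\Sigma,I]\le\sum's$. Hence
$$\Gamma\ge\textstyle\sum'b\,(2s+2bs/q-1)\ge0,$$
because $q\le s^2$ implies $bs/q\ge b/s\ge1-s$.

*Part (b).* Now $S=\min\{4,1+4\rho\}$ and $\nu\le1/S$. The map
$$\mathcal B_F^{-1}X=4\sum_{t\ge0}(I-2F)^tX(I-2F)^t$$
preserves the PSD cone, and so does $\mathcal B_F^{-1}\mathcal N$. The latter is self-adjoint for the inner product whose norm is $\beta(\cdot)$. Let $r$ be its spectral radius. Then
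$$|\operatorname{tr}(Y\mathcal NX)|\le r\,\beta(Y)\beta(X)\quad\text{for symmetric }X,Y,\tag{9}$$
and $\mathcal NX=r\mathcal B_FX$ for some $X\succeq0$ with $\beta(X)=1$.

We first show $r\le1/S$. Suppose not, and put $y=\kappa r$. Then $U\preceq yF$, $mr>16$ and $y>16\rho$. Use the eigenvector $X$ as the test, and let $\Xi=\|F^{-1/2}\mathcal B_FX\|_F^2$. We have $\delta^2=r$ and $\langle D,HD+DH\rangle=2r\operatorname{tr}(HX\,\mathcal B_FX)\ge0$. Since $H\preceq F$, Lemma A.2(b) gives
$$\langle D,R\rangle\ge r+\kappa r^2\Xi-\varphi/m .$$
Consequently,
$$1+\alpha^2-2\varphi\ge\|R\|^2\ge\frac2r\langle D,R\rangle-\frac{\delta^2}{r^2}\ge2+2y\Xi-\frac\varphi8-\frac1r .$$
Lemma A.4 gives $2y\Xi\ge\frac54\alpha^2-\frac{15}8\varphi$, and (7) gives $\alpha^2\ge y$. So $1/r\ge1+\alpha^2/4>1+4\rho\ge S$, a contradiction.

Now take any test with $\beta=1$. Since $T\ge0$, inequality (1) holds whenever $\|P\|\le1$. By (6), (9) and $\rho h_i\le G-1$,
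$$\|P\|\le(2G-1)\sqrt r=\sqrt{(1+4\rho)r}.$$
This settles the case $S=1+4\rho$.

In the remaining case, $r\le1/4$ and $m\ge64$. By (7), $\|P\|\le\frac12+2\sqrt{\alpha/m}$. If $\|P\|>1$, then $\alpha>4$, and
$$\|P\|\le\tfrac12+\tfrac\alpha8,\qquad m(\|P\|^2-1)\le8\alpha-32 .$$
Since $\varphi\le1$, we have $N\ge\sqrt{\alpha^2-1}\ge\alpha-\frac14$. Lemma A.1 and (7) give
$$T\ge\big(\tfrac78\alpha-\tfrac34\big)^2-\tfrac1{32}\alpha^2\ge\tfrac{47}{64}\alpha^2-\tfrac{21}{16}\alpha\ge8\alpha-32 .$$
The last step holds because the discriminant $(149/16)^2-94$ is negative. As $\theta\ge1/m$, this proves (1).

*Part (c).* In both cases $\Sigma\preceq\nu H$ and $\mathbb E\operatorname{tr}A^2\ge m\nu\operatorname{tr}H$. The test $X=I$ gives
$$\tfrac1m\mathbb E\operatorname{tr}f(A)^2\le\mathbb E\operatorname{tr}J_m^2\le\mathbb E\operatorname{tr}f(A).$$
Define a probability law on $[0,\infty)$ by $\tilde{\mathbb E}\,\phi(x)=\mathbb E\operatorname{tr}(A\phi(A))/\operatorname{tr}H$. Chebyshev's association inequality and Jensen's inequality give
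$$m\ge\frac{\tilde{\mathbb E}\,f(x)(1+\rho x)}{\tilde{\mathbb E}(1+\rho x)}\ge\tilde{\mathbb E}f(x)\ge f(m\nu).$$
Thus $\nu(1+\kappa\nu)\le1$, and in particular $\nu\le1$. If $m\ge16S$ and $\nu>1/S$, then $\nu(1+\kappa\nu)>(1+16\rho)/S>1$, which is impossible. The chain of implications follows from (b), and then from (a) applied with $m=1$. ∎

**Proof of Theorem 3.5.** At scale $s$ we have $\Lambda_0=(1+\gamma)s\lambda$, which determines $\lambda^{(0)}$. At each scale where $J_m$ is one-step stable, Theorem 3.1 gives $s\lambda\,(1+\rho(1+m\gamma)s\lambda)\le\lambda^{(0)}$. Take the supremum over these scales. The remaining claims follow from Theorems 3.2–3.4, whose relevant hypotheses are preserved by scaling. ∎

## B Proof of Theorem 4.1

We keep $\eta=2$ and take $B=m$. Each example is a finitely supported law for $H_i$. Its probabilities can be taken rational, so it is realized by a finite training set.

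For (a), (c) and (d) we work in $\mathbb R^2$. With probability $1-p$, let $H_i=he_1e_1^\top$, where $0<f(h)<1$. With probability $p$, draw $H_i$ from a law $\pi$ that is invariant under the reflection $e_2\mapsto-e_2$. Let $\mathbb E'$ denote expectation given that exactly one of the $m$ draws comes from $\pi$.

By symmetry, $\mathbb EJ$ and $\mathbb EJ^2$ are diagonal. The first diagonal entry of $\mathbb E(J^2-J)$ has a negative limit as $p\to0$. The second is $mp\,\mathbb E'((J^2)_{22}-J_{22})+O(p^2)$.

For mean-square stability it suffices to use diagonal tests, since a PSD top eigenvector of $\mathcal T$ can be averaged with its reflection. The form to be tested is then
$$\sum_{ij}\mathbb E(J_{ij}^2)\,x_ix_j-\sum_i\mathbb E(J_{ii})\,x_i^2 .$$
Its $x_1^2$ coefficient has a negative limit, and its cross coefficient is $O(p)$. Its $x_2^2$ coefficient is $mp\,\mathbb E'(J_{22}^2-J_{22})+O(p^2)$.

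Hence, for small $p$, a method is stable if the relevant ratio below is less than $1$, and unstable if it exceeds $1$:
$$\frac{\mathbb E'(J^2)_{22}}{\mathbb E'J_{22}}\ \ (\text{one-step}),\qquad\frac{\mathbb E'(J_{22}^2)}{\mathbb E'J_{22}}\ \ (\text{mean-square}).$$
Write $a_\pm=(\sqrt{1-\epsilon^2},\pm\epsilon)^\top$.

*Part (a).* Let $\pi$ be uniform on $La_\pm a_\pm^\top$. The one-step ratio of $J_m$ is $f(L)/m$. For SAM, given one rare draw,
$$J_1e_2=\pm\tfrac{\epsilon L}m(I+\rho J_0)a_\pm,\qquad(J_1)_{22}=\epsilon^2f(L/m).$$
As $\epsilon\to0$, its ratio tends to
$$r=\frac Lm\cdot\frac{(1+\rho h+\xi/m)^2}{1+\rho L/m},\qquad\xi=\rho(L-h).$$
At the boundary values $f(h)=f(L)/m=1$, we have $\xi>0$, $1+\rho h=G$ and $L/m=1/(1+\rho L)$. There
$$r=\frac{(G+\xi/m)^2}{G^2+\xi}.$$
This exceeds $1$ when $m\le2G$. Decreasing $h$ and $L$ slightly proves the first claim.

At the boundary values, letting $p\to0$ and then $\epsilon\to0$ gives $\Lambda_m\to1$ and $\liminf\Lambda_1\ge r$. As $\rho\to\infty$, we have $\xi/G\to\sqrt m-1$. So $r\to(1+m^{-1/2}-m^{-1})^2$, which proves the second claim.

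*Part (b).* Let $H_i=0$ with probability $p$ and $H_i=L$ otherwise. Then
$$\Lambda_k=f(L)\big(1-2p\,j_k(1-j_k)+O(p^2)\big),\qquad j_2=\tfrac12,\quad j_1=\frac{f(L/2)}{f(L)}<\tfrac12 .$$
For small $p$, choose $L$ near $f^{-1}(1)$ with $\Lambda_2=1$. Then $\Lambda_1>1$.

*Parts (c) and (d).* Fix $x,t>0$. Let $\pi$ give weight proportional to $\epsilon^2$ to $mx\,e_2e_2^\top$. Let it give total weight proportional to $tx/(\rho L^2)$ to the two matrices $mL\,a_\pm a_\pm^\top$, split equally.

For $k\in\{0,1,m\}$, a single draw of the first type gives $(J_k)_{22}=x(1+k\rho x)$. A single draw of the second type gives $(J_k)_{22}=\epsilon^2L(1+k\rho L)$. Letting $\epsilon\to0$ and then $L\to\infty$, the mean-square ratio tends to
$$r_k=\frac{x(1+k\rho x)^2}{1+k\rho x+kt}.$$

For (c), take $x=3/2$ and $t=1/2$. Then $r_1>1$. Also $r_m<1$ exactly when $\frac{27}4m\rho^2+6\rho+\frac1m<1$, which is the stated condition after undoing the normalization.

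For (d), take $x>1$ and $t$ large. Then $r_0>1$, while $r_1<1$ and $r_m<1$. ∎
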